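\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{The Missing Mass Problem with Memory and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give distribution-free bounds on the expected missing mass left after $t$ steps by an optimal adaptive sampler of a Markov source with finitely many actions. If no policy can expect to meet more than $R$ states or $M$ symbols within $t+1$ steps, the bound is $RM/(t+1)$; for lazy sources it is also $O(M(\sqrt R+\log(2+M))/t)$. States and symbols may be countably infinite, and no stationarity, mixing or reversibility is assumed. We also bound the value of any number of additional samples. With $n$ states, $m$ symbols and $t\ge nm$, the first bound has the best possible constant as $m\to\infty$, and the second has the best possible order when $m\le e^{\sqrt n}$. An extension to totally bounded metric spaces is included.
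\end{abstract}

\section{Introduction}
\subsection{Background}

Draw $t$ independent samples from a distribution on $m$ symbols. Let $K_t$ count the distinct symbols obtained, and let $U_t$, the {\em missing mass}, be the total probability of the others. \citet{BK} showed that
\begin{equation}\label{eq:iid}
\E U_t=\E K_{t+1}-\E K_t\le \frac{m}{et}
\end{equation}
for every distribution. This is a law of diminishing returns: it limits the value of one more sample before anything is known about the population.

In practice the population being sampled often depends on where the sampler is, and the sampler decides where to go in the light of what it has already found. A field survey moves between habitats, and a software tester steers a program towards behavior not yet covered. We ask what remains of (\ref{eq:iid}) in this situation.

A {\em source} consists of a countable state space $\X$, a countable alphabet $S$, a finite set of actions, and a transition kernel. At step $s=1,2,\ldots$ the sampler chooses an action. The kernel then draws, from a law depending only on $X_{s-1}$ and that action, the next state $X_s$ together with an output $Y_s$. The output is a symbol of $S$ or a blank. A {\em policy} chooses each action using all earlier states and outputs. The source is {\em lazy} if, for every state and action, the state stays unchanged with probability at least $1/2$. A source with one action is a hidden Markov model, and one with a single state as well gives independent sampling.

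Let $K_t$ be the number of distinct symbols among $Y_1,\ldots,Y_t$; blanks are not counted. The best achievable yield from the initial state $x$ is
\[
D_t(x)=\max_{\text{policies}}\E_x K_t .
\]
The missing mass $U_t$ is the conditional probability, given the first $t$ steps, that $Y_{t+1}$ is a new symbol, maximized over the next action. Appending the maximizing action to a policy shows that $\E_xK_t+\E_xU_t\le D_{t+1}(x)$. Hence every policy that is optimal for $t$ steps satisfies
\begin{equation}\label{eq:UD}
\E_x U_t\le D_{t+1}(x)-D_t(x),
\end{equation}
with equality when there is only one action. For other policies, the shortfall $D_t(x)-\E_xK_t$ must be added on the right. Some such allowance is unavoidable, since a sampler that idles can keep $U_t=1$ forever.

Our subject is therefore the increments of $D_t$. They need not decrease with $t$: a rich region may come within reach only once the budget passes a threshold. Moreover, the optimal policy depends on the deadline and on the set of symbols already seen. We bound how abrupt such a threshold can be.

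\subsection{Related work}

The study of the missing mass goes back to \citet{Good}. Its {\em estimation} from dependent data has received much recent attention \citep{PMT,NMP,Skorski}. Those results concern the accuracy of an estimator, whereas (\ref{eq:iid}) bounds the quantity itself. Adaptive discovery with a single state and several sampling distributions was studied by \citet{BEG}, who compare a learning algorithm with an optimal policy that knows the distributions.

The closest work is that of \citet{NPZ}, which answers a question of Kontorovich. For an uncontrolled Markov chain on $n$ states, they bound the probability of entering a new state at time $t$ by $n^2/t$. For reversible chains and $t\ge4n+4$ they improve this to $n\sqrt{2n}/t$, and they show that both orders are attained. They also treat random walks on graphs, a line continued by \citet{Chiclana}. These bounds sum over hitting times, one state at a time, and the square root comes from a spectral representation that uses reversibility. Under control the symbols cannot be treated separately, because they compete for the sampler's time. One can absorb the set of seen symbols into the state, but that multiplies the number of states by $2^m$.

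We borrow three ideas. The proof of Theorem~\ref{thm:UB}(i) adapts the summation over intermediate times in \citet[Lemma 2.1]{NPZ}. Loop erasure \citep{Lawler} was brought to this subject by the same authors. Playing a small number of jumps against a quadratic variation is the idea behind the theorem of \citet{AS} that, among continuous-time absorption times with a given number of states and a given mean, the Erlang law has the least variance. Our main new ingredient is a process built from the value function that runs down at a constant rate along loops, up to an error of one unit per discovery.

\section{Main results}

For a horizon $T$, put
\[
M_T=\sup_{x}D_T(x),\qquad
R_T=\sup_x\ \sup_{\text{policies}}\E_x\bigl|\set{X_0,\ldots,X_{T-1}}\bigr| .
\]
These are the effective numbers of symbols and of states. Both are at most $T$. A source with $n$ states and $m$ symbols has $R_T\le n$ and $M_T\le m$. Throughout, $t$ and $h$ are positive integers, and $c,C$ denote positive absolute constants.

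\begin{thm}\label{thm:UB}
Consider any source and any initial state $x$.
\begin{itemize}
\item[(i)] With $M=M_{t+1}$ and $R=R_{t+1}$,
\[
D_{t+1}(x)-D_t(x)\le\frac{RM}{t+1}.
\]
\item[(ii)] With $M=M_{t+h}$, $R=R_{t+h}$ and $\mu=2+\min\set{M,t/h}$,
\[
D_{t+h}(x)-D_t(x)\le \frac{CM}{t}\paren{R+h\bigl(\sqrt R+\log\mu\bigr)} .
\]
\item[(iii)] If the source is lazy then, in the notation of (ii),
\[
D_{t+h}(x)-D_t(x)\le \frac{CMh}{t}\bigl(\sqrt R+\log\mu\bigr).
\]
\end{itemize}
By (\ref{eq:UD}), the bounds for one additional step also hold for $\E_xU_t$ under every policy that is optimal for $t$ steps.
\end{thm}

Thus the full factor $R$ is paid only once in a window of $h$ steps, and for a lazy source it is not paid at all. For example, enlarging the budget of a lazy source by a factor $1+\eps$ raises the yield by at most $C\eps(\sqrt R+\log(2+1/\eps))M$, however large the alphabet.

\begin{prop}\label{prop:tight}
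Let $n$ and $m$ be positive integers.
\begin{itemize}
\item[(i)] For $t\ge nm$, some source with $n$ states and $m$ symbols has a state $x$ with
\[
D_{t+1}(x)-D_t(x)\ge\max\set{\tfrac14,\ (1-m^{-1/3})^2}\frac{nm}{t}.
\]
\item[(ii)] For $t\ge\max\set{n,m\sqrt n}$ and any $h$, some lazy source with one action, at most $n$ states and $m$ symbols has a state $x$ with
\[
D_{t+h}(x)-D_t(x)\ge c\,m\min\set{1,h\sqrt n/t}.
\]
\end{itemize}
\end{prop}

\begin{rem}
The constant $1$ in Theorem~\ref{thm:UB}(i) is therefore best possible. For $t\ge nm$ and $m\le e^{\sqrt n}$, the largest value of $D_{t+h}(x)-D_t(x)$ over sources with at most $n$ states and $m$ symbols is, up to absolute constants,
\[
m\min\set{1,\frac{n+h\sqrt n}{t}}\ \text{ in general},\qquad
m\min\set{1,\frac{h\sqrt n}{t}}\ \text{ for lazy sources}.
\]
For larger alphabets we do not know whether the term $\log\mu$ can be removed in the presence of control.
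\end{rem}

The logarithm disappears in the following special cases.

\begin{cor}\label{cor:chains}
Let the source be lazy, and put $R=R_{t+1}$.
\begin{itemize}
\item[(i)] If the symbols are the states, that is, $Y_s=X_s$, then
\[
D_{t+1}(x)-D_t(x)\le CR^{3/2}/t .
\]
In particular, every lazy Markov chain on a countable space satisfies
$\P_x(X_{t+1}\notin\set{X_0,\ldots,X_t})\le CR^{3/2}/t$.
\item[(ii)] The optimal probability of observing a prescribed symbol within $t+1$ steps exceeds that within $t$ steps by at most $C\sqrt R/t$.
\item[(iii)] If there is one action and there are $m$ symbols, then $\E_xU_t\le Cm\sqrt R/t$.
\end{itemize}
\end{cor}

For lazy chains, part (i) strengthens the bound $O(n^{3/2}/t)$ of \citet{NPZ} in three ways. Reversibility is dropped, optimal control is allowed, and the number of states is replaced by the largest expected number of states actually visited.

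\section{Proofs}

Fix a horizon $T$ and write $M=M_T$, $R=R_T$. We may assume $M>0$. For a finite set $A\subseteq S$ and an integer $0\le b\le T$, let $u_{x,A}(b)$ be the largest expected number of distinct symbols outside $A$ that can be found in $b$ steps from $x$. It lies in $[0,M]$, is nondecreasing in $b$, and equals $D_b(x)$ when $A=\emptyset$. Using the same policy for two sets gives
\begin{equation}\label{eq:lip}
0\le u_{x,A}(b)-u_{x,A'}(b)\le|A'\setminus A|,\qquad A\subseteq A'.
\end{equation}
Backward induction gives $u_{x,A}(0)=0$ and
\begin{equation}\label{eq:bellman}
u_{x,A}(b)=\max_{\text{actions}}\E\bigl[\,|A'\setminus A|+u_{X',A'}(b-1)\bigr],
\end{equation}
where $X'$ is the next state and $A'$ is $A$ with the next symbol, if any, added.

The {\em run from} $(x,A,b)$ is the process $(X_s,A_s)_{0\le s\le b}$ that starts at $(x,A)$ and always takes a maximizing action in (\ref{eq:bellman}) for the remaining budget $b_s=b-s$. Its filtration is $(\F_s)$. Along the run, define
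\[
v_s(y)=u_{y,A_s}(b_s),\qquad
g_s(r)=u_{X_s,A_s}(b_s)-u_{X_s,A_s}(b_s-r)\quad(0\le r\le b_s).
\]
So $g_s(r)$ is the current value of the last $r$ steps of the budget. For $\lambda>0$, let
\[
Z^\lambda(x,A,b)=\max_{0\le r\le b}\bigl[u_{x,A}(b)-u_{x,A}(b-r)-\lambda r\bigr],\qquad
\Psi(\lambda,b)=\sup_{x,A}Z^\lambda(x,A,b).
\]
This is the largest surplus that a final part of the budget earns when time costs $\lambda$ per step. Both quantities lie in $[0,M]$ and are nonincreasing in $\lambda$. We abbreviate $Z^\lambda_s=Z^\lambda(X_s,A_s,b_s)$.

\begin{lem}\label{lem:basic}
Every run has the following properties.
\begin{itemize}
\item[(i)] $g_s(r)\le\E[g_{s+1}(r)\mid\F_s]$ for $0\le r<b_s$.
\item[(ii)] For each $y$, the sequence $v_s(y)$ is nonincreasing, and
\[
g_s(s'-s)\le v_s(X_s)-v_{s'}(X_s),\qquad s\le s'\le b.
\]
\item[(iii)] If $\lambda b_s\ge M$, then $Z^\lambda_s\le\E[Z^\lambda_{s+1}\mid\F_s]$. Consequently, $\Psi(\lambda,b)\le\Psi(\lambda,b-1)$ whenever $\lambda b\ge M$.
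\end{itemize}
\end{lem}

\begin{proof}
(i) The action taken attains the maximum in (\ref{eq:bellman}) for the budget $b_s$, and it is available for the budget $b_s-r$. Subtract the two relations; the immediate gains cancel.

(ii) The budget shrinks and $A_s$ grows, so $v_s(y)$ cannot increase. The displayed inequality amounts to $u_{X_s,A_s}(b_{s'})\ge u_{X_s,A_{s'}}(b_{s'})$, which is part of (\ref{eq:lip}).

(iii) In the maximum defining $Z_s^\lambda$, the term $r=b_s$ is at most $M-\lambda b_s\le0$, while the term $r=0$ is zero. Hence some maximizer has $r<b_s$, and (i) applies to it. For the last assertion take $s=0$ and the supremum over $(x,A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:UB}(i)]
Take $T=t+1$ and the run from $(x,\emptyset,T)$. Then $g_0(1)=D_{t+1}(x)-D_t(x)$, and Lemma~\ref{lem:basic} gives
\[
(t+1)g_0(1)\le\E\sum_{s=0}^t g_s(1)
\le\E\sum_{y\in\set{X_0,\ldots,X_t}}\ \sum_{s=0}^t\bigl(v_s(y)-v_{s+1}(y)\bigr)\le RM. \qedhere
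\]
\end{proof}

For the other two parts we compare the surplus at two prices. Their difference behaves like a clock.

\begin{lem}\label{lem:loop}
Let $0<\delta<\lambda$, and along a run put $H_s=Z_s^{\lambda-\delta}-Z_s^\lambda\ge0$. Suppose that $s<s'$, $X_s=X_{s'}$ and $Z_s^\lambda>0$. If either $s'=s+1$ or $g_s(s'-s)<Z_s^\lambda$, then
\[
H_{s'}-H_s\le-\delta(s'-s)+|A_{s'}\setminus A_s| .
\]
\end{lem}

\begin{proof}
Let $y=X_s$ and $W^\nu(A,b)=\max_{0\le a\le b}[\nu a-u_{y,A}(a)]$. Substituting $a=b-r$ gives
\[
Z^\nu(y,A,b)=u_{y,A}(b)-\nu b+W^\nu(A,b).
\]
Therefore
\begin{equation}\label{eq:H}
H_j=\delta b_j+W^{\lambda-\delta}(A_j,b_j)-W^\lambda(A_j,b_j),\qquad j\in\set{s,s'}.
\end{equation}

Let $\nu\in\set{\lambda-\delta,\lambda}$, and let $r$ attain the maximum in $Z_s^\nu$. Then $g_s(r)\ge Z^\nu_s\ge Z_s^\lambda>0$. Since $g_s$ is nondecreasing and $g_s(0)=0$, either hypothesis forces $r\ge s'-s$. So $W^\nu(A_s,b_s)$ is attained at some $a\le b_{s'}$, and it equals $W^\nu(A_s,b_{s'})$. By (\ref{eq:lip}),
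\[
0\le W^\nu(A_{s'},b_{s'})-W^\nu(A_s,b_s)\le|A_{s'}\setminus A_s|.
\]
Insert the upper bound for $\nu=\lambda-\delta$ and the lower bound for $\nu=\lambda$ into (\ref{eq:H}).
\end{proof}

Since $H$ stays nonnegative, what it loses along loops must be recovered in the steps outside them. The next lemma shows that there are few such steps, and that they cannot recover much. Put
\[
R_*=1\ \text{ if the source is lazy},\qquad R_*=R\ \text{ otherwise},\qquad C_1=4000 .
\]

\begin{lem}\label{lem:stage}
Let $0<\delta<\lambda$, and let $1\le L<b\le T$ be integers with $(\lambda-\delta)(b-L)\ge M$. Define $\rho$ and $\rho'$ by
\[
\Psi(\lambda,b)=\rho M,\qquad \Psi(\lambda-\delta,b-L)=\rho'M,
\]
and assume that $\rho>0$ and $\Psi(\lambda,b-L)\le2\rho M$.
\begin{itemize}
\item[(a)] If $L\ge C_1R_*/\rho$, then $\delta L\le C_1M\bigl(1+\rho'\sqrt{R/\rho}\,\bigr)$.
\item[(b)] If $L\ge C_1R_*(1+M)/\rho$, then $\delta L\le C_1M\rho'\sqrt{R(1+M)/\rho}$.
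\end{itemize}
\end{lem}

\begin{proof}
Write $w=\rho M$ and $w'=\rho'M$; note that $w\le w'$ and $\rho\le1$. Choose $(x,A)$ with $Z^\lambda(x,A,b)\ge7w/8$, and follow the run from $(x,A,b)$ for $L$ steps.

\smallskip
{\em Choice of a trajectory.}
By Lemma~\ref{lem:basic}(iii), for $s\le L$ the processes $Z_s^\lambda$ and $Z_s^{\lambda-\delta}$ are submartingales with values in $[0,2w]$ and $[0,w']$ respectively. Let $p$ be the probability that
\begin{equation}\label{eq:alive}
Z_s^\lambda\ge w/2\qquad\text{for all }s\le L.
\end{equation}
Stopping $Z^\lambda$ when it first falls below $w/2$ gives $7w/8\le(1-p)w/2+2pw$. Hence $p\ge1/4$.

A submartingale $Z$ with values in $[0,z]$ satisfies
\[
\E\sum_{s<L}(Z_{s+1}-Z_s)^2=\E[Z_L^2-Z_0^2]-2\sum_{s<L}\E[Z_s(Z_{s+1}-Z_s)]\le z^2 .
\]
Thus $\E\sum_{s<L}(H_{s+1}-H_s)^2\le2(4w^2+w'^2)\le10w'^2$. By Markov's inequality, each of the three bounds
\begin{equation}\label{eq:good}
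\sum_{s<L}(H_{s+1}-H_s)^2\le200w'^2,\quad
\bigl|\set{X_0,\ldots,X_{L-1}}\bigr|\le20R,\quad
|A_L\setminus A_0|\le20M
\end{equation}
fails with probability at most $1/20$.

For a lazy source, the number of $s<L$ with $X_{s+1}=X_s$ stochastically dominates a $\mathrm{Binomial}(L,1/2)$ variable. By Chebyshev's inequality, it is below $L/4$ with probability at most $4/L\le1/20$.

Since $4/20<1/4$, we can fix a trajectory that satisfies (\ref{eq:alive}) and (\ref{eq:good}) and, in the lazy case, keeps its state in at least $L/4$ steps. The rest of the argument is deterministic.

\smallskip
{\em Erasing loops.}
In case (a), give time $s$ the label
\[
\bigl(X_s,\ \lfloor 2v_s(X_s)/w\rfloor\bigr).
\]
In case (b), append $A_s$ to this label. Let $\kappa=1$ in case (a) and $\kappa=1+M$ in case (b). The second coordinate takes at most $3/\rho$ values, and $A_s$ takes at most $1+20M$ values. So the number of labels occurring before time $L$ is at most
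\[
N=1200R\kappa/\rho .
\]

Travel from time $0$ to time $L$ by applying, at each time $s<L$ reached, the first available rule below.
\begin{enumerate}
\item If some $s'\in(s,L]$ has the same label as $s$, move to the last such $s'$.
\item If $X_{s+1}=X_s$, and in case (b) also $A_{s+1}=A_s$, move to $s+1$.
\item Otherwise move to $s+1$, and call this move a {\em jump}.
\end{enumerate}
Lemma~\ref{lem:loop} applies to every move of the first two kinds. For the second kind this follows from (\ref{eq:alive}). For the first, Lemma~\ref{lem:basic}(ii) gives
\[
g_s(s'-s)\le v_s(X_s)-v_{s'}(X_{s'})<w/2\le Z_s^\lambda .
\]
The error terms $|A_{s'}\setminus A_s|$ of these moves add up to at most $20M$ in case (a), and they vanish in case (b).

A jump starts at the last occurrence of a label, so the number $k$ of jumps is at most $N$. The other moves have total length $L-k$, and we claim that $L-k\ge L/8$. If the source is not lazy, the hypothesis on $L$ gives $k\le N\le L/2$. If it is lazy, a step that keeps the state is never a jump in case (a), so $L-k\ge L/4$. In case (b), at most $20M\le L/8$ such steps can be jumps. This proves the claim.

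Now add the increments of $H$ over all moves, applying the Cauchy--Schwarz inequality and (\ref{eq:good}) to the jumps:
\[
-w'\le H_L-H_0\le-\frac{\delta L}{8}+20M\,\mathbf 1_{\text{case (a)}}+w'\sqrt{200N}.
\]
As $R\kappa/\rho\ge1$, we have $8(1+\sqrt{200N})\le C_1\sqrt{R\kappa/\rho}$, and both conclusions follow.
\end{proof}

Lemma~\ref{lem:stage} says that a positive surplus can be made substantially larger by giving up a little budget and a little price. If the initial price is too high, this can be repeated forever, although the surplus never exceeds $M$.

\begin{proof}[Proof of Theorem \ref{thm:UB}(ii) and (iii)]
Let $T=t+h$, $\Gamma=D_{t+h}(x)-D_t(x)$ and $B=\sqrt R+\log\mu\ge1$. Since $hB\ge1$, both parts follow from the bound $\Gamma\le CM(R_*+hB)/t$. Suppose that it fails, where $C\ge400C_1$ is a large absolute constant. As $\Gamma\le M$, we then have $t>C$.

Put $\lambda_0=\Gamma/(2h)$, $b_0=T$ and $\rho_0=\Psi(\lambda_0,b_0)/M$. (In this proof, subscripts count stages of an iteration.) Taking $r=h$ in the definition of the surplus gives $\Psi(\lambda_0,b_0)\ge\Gamma/2$. Hence
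\begin{equation}\label{eq:start}
\lambda_0>\frac{CMB}{2t},\qquad \rho_0>\frac{C(R_*+h)}{2t}.
\end{equation}
We shall construct an infinite sequence $(\lambda_j,b_j)$ along which $\rho_j=\Psi(\lambda_j,b_j)/M$ at least doubles at each stage. This contradicts $\rho_j\le1$.

\smallskip
{\em Parameters.}
Let $\ell(\rho)=\log_2(2/\rho)$ and $\ell_*=\ell(\mu^{-12})=1+12\log_2\mu$. Divide $[\rho_0,1]$ into three ranges, and set
\[
\eta(\rho)=\left\{
\begin{array}{lll}
(\ell(\rho)\ell_*)^{-1/2}, & \rho\ge\mu^{-12} & \text{(high)},\\[2pt]
\mu\rho_0/\rho, & \mu\rho_0<\rho<\mu^{-12} & \text{(middle)},\\[2pt]
1/\ell_*, & \rho<\mu^{-12}\text{ and }\rho\le\mu\rho_0\quad & \text{(low)}.
\end{array}\right.
\]
If $M>t/h$, then (\ref{eq:start}) gives $\rho_0\ge h/t\ge1/\mu$, and every $\rho$ is high. So whenever the middle range is nonempty, $\mu=2+M$. Define
\begin{align*}
L(\rho)&=\left\lceil\frac{t}{200}\paren{\rho^{1/24}+\frac{\rho_0}{\rho}+\eta(\rho)}\right\rceil,\\
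\delta(\rho)&=\frac{600C_1M}{t}\paren{\sqrt R\,\rho^{1/12}+\frac{\mathbf 1_{\rho\text{ not middle}}}{\eta(\rho)}} .
\end{align*}

Given $(\lambda_j,b_j)$, let $b_{j+1}=b_j-L(\rho_j)$. If $\Psi(\lambda_j,b_{j+1})>2\rho_jM$, keep $\lambda_{j+1}=\lambda_j$. Otherwise let $\lambda_{j+1}=\lambda_j-\delta(\rho_j)$, and call stage $j$ a {\em price cut}. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\begin{gathered}
b_{j+1}\ge t/2,\qquad\lambda_{j+1}\ge\lambda_0/2,\qquad\rho_{j+1}>2\rho_j,\\
\rho_{j+1}>2\rho_j^{2/3}\quad\text{if stage $j$ is a price cut}.
\end{gathered}
\end{equation}
Assume (\ref{eq:ind}) for all stages before $j$.

\smallskip
{\em The budget lasts.}
The numbers $\rho_0,\ldots,\rho_j$ lie in $[\rho_0,1]$ and at least double. Therefore $\sum_i\rho_i^{1/24}\le36$ and $\sum_i\rho_0/\rho_i\le2$.

In the high range, the values $\ell(\rho_i)$ lie in $[1,\ell_*]$ and differ by at least $1$, so these indices contribute at most $2$ to $\sum_i\eta(\rho_i)$. The middle range contributes a geometric sum of at most $2$. The low range contains at most $1+\log_2\mu\le\ell_*$ terms and contributes at most $1$.

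Finally, $j+1\le1+\log_2(1/\rho_0)\le\log_2t\le t/4$. Hence
\[
\sum_{i\le j}L(\rho_i)\le\frac{43t}{200}+\frac t4\le\frac t2,
\]
and $b_{j+1}\ge t/2$.

\smallskip
{\em The price lasts.}
Consider the price cuts among stages $0,\ldots,j$. For these, $\sum_i\rho_i^{1/12}\le18$. After a cut at a stage $i<j$ we have $\ell(\rho_{i+1})\le\frac23\ell(\rho_i)$. So the cuts in the high range satisfy
\[
\sum_i\frac1{\eta(\rho_i)}\le\frac{\ell_*}{1-\sqrt{2/3}}\le6\ell_* .
\]
There is at most one cut in the low range, because after such a cut
$\rho_{i+1}>\rho_i^{2/3}>\mu^4\rho_i>\mu\rho_0$. Consequently,
\[
\lambda_0-\lambda_{j+1}\le\frac{600C_1M}{t}\bigl(18\sqrt R+7\ell_*\bigr).
\]
Since $\ell_*\le13\log_2\mu$, this is at most $\lambda_0/2$ by (\ref{eq:start}), once the absolute constant $C$ is large enough.

\smallskip
{\em The surplus grows.}
If stage $j$ is not a price cut, then $\rho_{j+1}>2\rho_j$ by definition. Suppose that it is a cut and that $\rho_{j+1}\le2\rho_j^{2/3}$. Write $\rho=\rho_j$, $L=L(\rho)$ and $\delta=\delta(\rho)$. We have $\lambda_{j+1}b_{j+1}\ge\lambda_0t/4\ge M$, so the standing assumptions of Lemma~\ref{lem:stage} hold at $(\lambda_j,b_j)$, with $\rho'=\rho_{j+1}$. The definitions give
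\begin{equation}\label{eq:dL}
\delta L\ge3C_1M\bigl(\sqrt R\,\rho^{1/8}+\mathbf 1_{\rho\text{ not middle}}\bigr).
\end{equation}

If $\rho$ is high or low, then (\ref{eq:start}) gives $L\ge t\rho_0/(200\rho)\ge C_1R_*/\rho$. Part (a) of the lemma yields
\[
\delta L\le C_1M\bigl(1+2\sqrt R\,\rho^{1/6}\bigr),
\]
contrary to (\ref{eq:dL}).

If $\rho$ is in the middle range, then $L\ge t\mu\rho_0/(200\rho)\ge C_1R_*(1+M)/\rho$. Since $\sqrt{1+M}\le\sqrt\mu\le\rho^{-1/24}$, part (b) yields
\[
\delta L\le2C_1M\sqrt R\,\rho^{1/6-1/24}=2C_1M\sqrt R\,\rho^{1/8},
\]
again contrary to (\ref{eq:dL}).

Thus $\rho_{j+1}>2\rho_j^{2/3}\ge2\rho_j$. This establishes (\ref{eq:ind}) for every $j$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
(i) Let the state move deterministically around a cycle of length $n$. Only steps taken from one marked state can produce a symbol. There are $m$ actions; at the marked state, action $a$ produces symbol $a$ with probability $p$ and a blank otherwise. Choose $x$ so that $X_t$ is the marked state. The first $t$ steps then contain $k=\lfloor t/n\rfloor\ge m$ trials, and step $t+1$ is one more.

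It is optimal always to request an unseen symbol while one remains. With $J\sim\mathrm{Binomial}(k,p)$, this gives $D_t(x)=\E\min\set{J,m}$ and
\[
D_{t+1}(x)-D_t(x)=p\,\P(J<m).
\]
Take $p=(1-\eps)m/k\ge(1-\eps)nm/t$. For $\eps=1/2$, Markov's inequality gives $\P(J<m)\ge1/2$. For $\eps=m^{-1/3}$, Chebyshev's inequality gives $\P(J<m)\ge1-m^{-1/3}$.

(ii) First let $n\ge16$, and take states $1,\ldots,n$. From $i<n$, the source outputs a blank and advances to $i+1$ with probability $q=(n-1)/(4t)\le1/4$; otherwise it stays. State $n$ is absorbing. From there each symbol is output with probability $\gamma=\sqrt n/(2t)$, which is possible because $m\gamma\le1$.

Let $\sigma$ be the first time that a given symbol appears. By symmetry, $D_t(x)=m\P_x(\sigma\le t)$. From state $1$, the time $\sigma$ is a sum of independent geometric variables, with
\[
\E\sigma\ge4t,\qquad\operatorname{Var}\sigma\le\frac{n-1}{q^2}+\frac1{\gamma^2}\le\frac{36t^2}{n}.
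\]
With probability at least $3/4$, we have $|\sigma-\E\sigma|<12t/\sqrt n\le3t$. The integers in this range exceed $t$, and they are covered by at most $1+25t/(h\sqrt n)$ intervals $(t',t'+h]$ with integer $t'\ge t$. One of these intervals has probability at least $c\min\set{1,h\sqrt n/t}$. By the Markov property at time $t'-t$,
\[
\P_1(t'<\sigma\le t'+h)\le\max_x\P_x(t<\sigma\le t+h),
\]
and the claim follows.

For $n<16$, use a single state and $\gamma=1/(2t)$. Then
\[
\P(t<\sigma\le t+h)=(1-\gamma)^t\bigl(1-(1-\gamma)^h\bigr)\ge\tfrac12\bigl(1-e^{-h/(2t)}\bigr),
\]
which suffices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chains}]
Apply Theorem~\ref{thm:UB}(iii) with $h=1$. In (i), conditioning on $X_1$ shows that $M\le R$, and so $\log\mu\le\log(2+R)\le2\sqrt R$. For (ii), turn all other symbols into blanks, which makes $M\le1$. For (iii), sum (ii) over the symbols; with one action, the same policy serves them all.
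\end{proof}

\section{Application: dependent samples in metric spaces}

\citet{BK} also consider observations in a metric space, where a point counts as seen if it is close to an earlier one; see \citet{Maurer} for later developments under independent sampling. Let the state space remain countable, but let the non-blank outputs take values in a totally bounded metric space with its Borel $\sigma$-field. Let $U_t(\eps)$ be the conditional probability, maximized over the next action, that $Y_{t+1}$ is non-blank and at distance more than $\eps$ from all earlier non-blank outputs.

Let $N$ be the least number of closed balls of radius $\eps/2$ that cover the space. Making these balls disjoint gives a partition into $N$ Borel cells of diameter at most $\eps$.

\begin{thm}
Put $R=R_{t+1}$. Under any policy that maximizes the expected number of cells observed in $t$ steps,
\[
\E_xU_t(\eps)\le\frac{RN}{t+1}.
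\]
If the source is lazy, then also
\[
\E_xU_t(\eps)\le\frac{CN\bigl(\sqrt R+\log(2+N)\bigr)}{t},
\]
and if it moreover has one action, the logarithm may be omitted.
\end{thm}

\begin{proof}
Replace each non-blank output by the cell containing it. This gives a source with $N$ symbols. An output farther than $\eps$ from all earlier ones lies in a new cell, so $U_t(\eps)$ is at most the missing mass of that source. Apply (\ref{eq:UD}), Theorem~\ref{thm:UB} and Corollary~\ref{cor:chains}(iii).
\end{proof}

\begin{rem}
The metric bound in the arXiv version of \citet{BK} is stated with balls of radius $\eps$, but the radius has to be reduced even for independent samples. Consider $k$ points at mutual distance $2\eps$, together with a center at distance $\eps$ from each. One ball of radius $\eps$ covers this space. Yet the uniform distribution on the $k$ points has $\E U_t(\eps)=(1-1/k)^t$, which tends to $1$ as $k\to\infty$.
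\end{rem}

\begin{thebibliography}{99}

\bibitem[Aldous and Shepp(1987)]{AS}
D.~Aldous and L.~Shepp.
The least variable phase type distribution is Erlang.
{\em Communications in Statistics. Stochastic Models}, 3(3):467--473, 1987.

\bibitem[Berend and Kontorovich(2012)]{BK}
D.~Berend and A.~Kontorovich.
The missing mass problem.
{\em Statistics \& Probability Letters}, 82(6):1102--1110, 2012. arXiv:1111.2328.

\bibitem[Bubeck et~al.(2013)]{BEG}
S.~Bubeck, D.~Ernst, and A.~Garivier.
Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality.
{\em Journal of Machine Learning Research}, 14:601--623, 2013.

\bibitem[Chiclana(2026)]{Chiclana}
R.~Chiclana.
Nonconcentration of hitting times for random walks on graphs.
arXiv:2605.17513, 2026.

\bibitem[Good(1953)]{Good}
I.~J. Good.
The population frequencies of species and the estimation of population parameters.
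{\em Biometrika}, 40:237--264, 1953.

\bibitem[Lawler(1980)]{Lawler}
G.~F. Lawler.
A self-avoiding random walk.
{\em Duke Mathematical Journal}, 47(3):655--693, 1980.

\bibitem[Maurer(2022)]{Maurer}
A.~Maurer.
Concentration of the missing mass in metric spaces.
arXiv:2206.02012, 2022.

\bibitem[Nakul et~al.(2026)]{NMP}
M.~Nakul, V.~Muthukumar, and A.~Pananjady.
Next-token functional estimation.
arXiv:2609.19529, 2026.

\bibitem[Norris et~al.(2017)]{NPZ}
J.~Norris, Y.~Peres, and A.~Zhai.
Surprise probabilities in Markov chains.
{\em Combinatorics, Probability and Computing}, 26(4):603--627, 2017. arXiv:1408.0822.

\bibitem[Pananjady et~al.(2024)]{PMT}
A.~Pananjady, V.~Muthukumar, and A.~Thangaraj.
Just wing it: near-optimal estimation of missing mass in a Markovian sequence.
{\em Journal of Machine Learning Research}, 25, 2024.

\bibitem[Skorski(2026)]{Skorski}
M.~Skorski.
Leave-window-out: optimal variance and estimation rates for Markovian missing mass.
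arXiv:2612.00443, 2026.

\end{thebibliography}

\end{document}
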